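\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}

\title{Efficient label recovery on general graphs at constant noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of binary vertex labels when each edge of a graph reports, once and with constant error probability, whether its two ends agree. Efficient recovery is known for special families such as grids and expanders. We show that no special structure is needed. Suppose that at some constant noise level an estimator of unlimited computational power can guess the relative label of every pair of vertices with constant advantage. Then, below a smaller constant noise level, an exact maximum likelihood estimate can be computed in polynomial time with high probability. No assumption is made on degrees, girth or spectral gap, and no vertex observations are used. The analysis shows that a semidefinite program with triangle inequalities is exact away from small defects on graphs of very weak expansion, once suitable small vertex sets have been contracted. The algorithm reduces the general case to this one by repeatedly merging clusters. It restores an exact optimum after every merge, so errors do not accumulate.
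\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a known graph whose $n$ vertices carry unknown labels $x_v\in\{\pm1\}$. For each edge $uv$ we observe, independently,
\[
y_{uv}=\begin{cases}x_ux_v&\text{with probability }1-p,\\-x_ux_v&\text{with probability }p.\end{cases}
\]
This is a basic model of inference in structured prediction~\cite{GRSY15}. It is also known as $\mathbb Z_2$ synchronization and as the censored block model~\cite{ABBS14}. The maximum likelihood estimate (MLE) is a labeling that contradicts as few observations as possible. Computing it is NP-hard in the worst case, even on three-dimensional grids~\cite{Bar82}.

The graphs that motivate the model, such as pixel grids, are sparse. At constant $p$ some of their labels are necessarily lost, but the MLE can still get each relative label right with probability close to one. Globerson, Roughgarden, Sontag and Yildirim~\cite{GRSY15} proved that the MLE has small error on planar grids and on expanders. Their polynomial-time algorithm relies on planarity, and they left efficient recovery beyond planar graphs open. Later algorithms use a lattice structure~\cite{AMMSS18}, expansion together with logarithmic degrees~\cite{ABBS14,BH19}, or a tree decomposition together with vertex observations~\cite{FRS18}. It has remained possible that on some graphs recovery is statistically easy and yet intractable at every constant noise level. We therefore ask:

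\begin{center}
\emph{Whenever all relative labels can be estimated at a constant noise level,\\ can they also be estimated in polynomial time at a constant noise level?}
\end{center}

\subsection{Technical challenges}

The first difficulty is that no logarithmic factor can be lost. Matrix concentration needs degrees of order $\log n$, and expander decompositions and cut approximations lose similar factors. Even a constant loss at each level of a recursion is too much. A strip of length $n$ and width $\log n$ is recoverable, but only because the error probability at each cross-section is exponentially small in the width.

The second difficulty is that neither local nor spectral methods suffice alone. In a graph of large girth, a small neighborhood is a tree and reveals nothing about which of its observations are wrong. In a grid there is no spectral gap. A general graph may behave in one way at some places and scales, and in the other way elsewhere.

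Finally, at constant noise the true labeling is usually not optimal, and convex relaxations need not be integral. There is then no dual certificate at the truth to construct.

\subsection{Main contributions}

We answer the question affirmatively, and in a stronger form: on every such graph the MLE itself can be computed in polynomial time (Theorem~\ref{thm:main}).

\paragraph{Analytical contributions.}
We analyze the semidefinite program (SDP) with triangle inequalities on graphs in which a set of volume $v$ has at least $cv^{0.99}$ boundary edges. After some sets of polylogarithmic size are contracted, the SDP solution is exactly right outside a collection of small defects, although these defects may have constant density. In place of a dual certificate, we compare the solution with a second feasible point that keeps the defects as they are and aligns everything else.

\paragraph{Algorithmic contributions.}
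We show that an exact optimum can be carried from one recoverable graph to any other on the same vertices, one edge at a time. This repairs approximate solutions and removes the errors made at each stage. We also give a potential function under which every recoverable graph is assembled by polynomially many merges, each along a graph with the weak expansion above.

\subsection{Related work}

\paragraph{Recovery from pairwise measurements.}
Exact recovery of $x$ is governed by cuts of logarithmic size~\cite{CSG16}. Upper bounds on correlation in terms of percolation appear in~\cite{AB20}. On arbitrary graphs, Makarychev, Makarychev and Vijayaraghavan~\cite{MMV15} approximate the optimal cost up to a factor close to one and an additive $O(n\log^3n)$. Guruswami, Hsieh, Kothari and Manohar~\cite{GHKM23} identify almost all corrupted edges when the average degree is polylogarithmic. Neither result is informative at bounded degree. Zheng and Honorio~\cite{ZH26} analyze a spectral method for approximate recovery. To our knowledge, no earlier polynomial-time algorithm covers all recoverable graphs at constant noise.

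\paragraph{Tools from other areas.}
We rely on the converse to the Peierls argument due to Easo, Severo and Tassion~\cite{EST24}, whose proofs we adapt to finite graphs. Edge-by-edge updating is a form of iterative compression~\cite{RSV04}. Our clusters are linked to their boundaries as in~\cite{Rac02}, and polynomial isoperimetric profiles were used for clustering in~\cite{AALO18}. The noise class we work with is called local stochastic noise in fault tolerance~\cite{FGL18}. Our set of good vertices is a version of the core of Alon and Kahale~\cite{AK97}. We also use nets of level sets as in~\cite{HR16}, and conditioning on a maximal over-represented set as in~\cite{ALWZ21}.

\paragraph{Notation.}
Graphs are finite and have no loops, but may have parallel edges. They are connected unless we say otherwise. For a vertex set $S$, $\partial S$ is the set of edges leaving $S$, and $\vol(S)$ is the sum of the degrees in $S$. The conductance of $S$ is $|\partial S|/\vol(S)$. A \emph{bond} is a cut whose two sides are both connected. Every cut is a disjoint union of bonds, and we fix a polynomial-time rule for finding such a decomposition. The letter $C$ denotes a constant that depends only on the constants fixed in the statement at hand, and may change from line to line.

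\section{Main results}

\subsection{Problem formulation}

\paragraph{Optimal labelings.}
A labeling $\sigma$ \emph{violates} the edge $uv$ if $\sigma_u\sigma_v\ne y_{uv}$. It is \emph{optimal} if it violates the fewest edges. For $p<1/2$ the optimal labelings are the MLEs. We write $D(\sigma,x)$ for the cut formed by the edges with $\sigma_u\sigma_v\ne x_ux_v$.

\paragraph{Recoverable graphs.}
Our only assumption is statistical.

\begin{definition}
Let $0<\varepsilon<1/2$ and $0<\theta\le1$. A graph is \emph{$(\varepsilon,\theta)$-recoverable} if, at noise level $\varepsilon$, for every pair $u,v$ some estimator outputs $x_ux_v$ with probability at least $(1+\theta)/2$ for every $x$.
\end{definition}

We use two combinatorial forms of this condition. A graph is \emph{$(\varepsilon,\theta)$-robust} if each pair of vertices stays connected with probability at least $\theta$ when edges are deleted independently with probability $\varepsilon$. It is \emph{$K$-Peierls} if, for all $u,v$ and $k$, at most $K^k$ bonds of size $k$ separate $u$ from $v$.

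Suppose that a deletion disconnects $u$ from $v$. Remove from the original graph all vertices still connected to $u$, and let $S'$ be the component of $v$ in what is left. Then $\partial S'$ is a bond of deleted edges that separates $u$ from $v$. We call it the \emph{exposed bond}.

\begin{lemma}\label{lem:bonds}
Let $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] An $(\varepsilon,\theta)$-recoverable graph is $(\varepsilon,\theta)$-robust.
\item[(b)] In an $(\varepsilon,\theta)$-robust graph, each bond $B$ separating $u$ from $v$ is the exposed bond with probability at least $K^{-|B|}$, where $K=K(\varepsilon,\theta)$. In particular the graph is $K$-Peierls.
\item[(c)] A $K$-Peierls graph with $K\ge1$ is $(1/(3K),1/2)$-robust.
\item[(d)] A graph whose effective resistances are all at most $\Lambda$ is $K(\Lambda)$-Peierls.
\end{enumerate}
\end{lemma}

Parts (b) and (d) are finite versions of the two theorems of~\cite{EST24}. Appendix~\ref{app:bonds} contains the proofs. By (b) and (c), adding any set of edges to a $K$-Peierls graph gives a $K'$-Peierls graph, with $K'$ depending only on $K$.

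\subsection{The MLE can be computed in polynomial time}

\begin{algorithm}[t]
\caption{Maximum likelihood by merging and repair}\label{alg:main}
Start with the partition of $V$ into single vertices. Keep an optimal labeling of the subgraph induced by each cluster. While there are at least two clusters:
\begin{enumerate}
\item Choose a family of clusters with a weakly expanding quotient graph (Lemma~\ref{lem:choose}).
\item Align their labelings by solving the quotient instance (Theorem~\ref{thm:expander}).
\item Split their union into new clusters (Lemma~\ref{lem:split}).
\item On each new cluster, repair the aligned labeling to an optimal one (Lemma~\ref{lem:transfer}).
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $\varepsilon$ and $\theta$ there is $p_0>0$ such that, for every $a>0$, a randomized polynomial-time algorithm has the following guarantee. For every $(\varepsilon,\theta)$-recoverable graph with $m$ edges, every $x$, and every $p\le p_0$, it returns an optimal labeling $\hat x$ with probability at least $1-m^{-a}$. The algorithm does not need to know $p$. The same holds for $(\varepsilon,\theta)$-robust graphs.
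\end{theorem}

\paragraph{Near-optimal error for every pair.}
Let $k$ be the size of a minimum cut between $u$ and $v$. If an optimal $\hat x$ errs on this pair, then some bond separating $u$ from $v$ has at least half of its observations flipped. A union bound with Lemma~\ref{lem:bonds} gives
\[
\PP(\hat x_u\hat x_v\ne x_ux_v)\le\sum_{j\ge k}(2K)^jp^{\lceil j/2\rceil}+m^{-a}\le(Cp)^{\lceil k/2\rceil}+m^{-a}.
\]
Conversely, consider two labelings that differ by flipping one side of the minimum cut. Every estimator errs on one of them with probability at least $\frac12p^{\lceil k/2\rceil}(1-p)^{\lfloor k/2\rfloor}\ge(p/4)^{\lceil k/2\rceil}$.

\paragraph{Graphs covered.}
The theorem applies to cubes in $\mathbb Z^d$ for $d\ge2$, to strips of logarithmic width, and to all graphs of bounded effective resistance, including expanders of any girth. It continues to apply, with the same $p_0$, if an adversary adds arbitrary edges before the noise is drawn.

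\paragraph{Scope.}
The constant $p_0$ is much smaller than $\varepsilon$, so we do not claim efficiency up to the statistical threshold. The exponent of the running time depends on $\varepsilon$, $\theta$ and $a$. The hypothesis concerns every pair of vertices, which is stronger than requiring a small average Hamming error.

\section{Two algorithmic components}

Intermediate instances have dependent noise, so we work with a larger noise class. A random set $F$ is \emph{$\delta$-sparse} if $\PP(T\subseteq F)\le\delta^{|T|}$ for every fixed set $T$. The union of two $\delta$-sparse sets is $4\sqrt\delta$-sparse, since one of them must contain half of $T$. A \emph{$\delta$-instance} is a random pair $(x,y)$, with any joint law, for which the set $F$ of edges violated by $x$ is $\delta$-sparse. A decoder sees only $y$.

We use the following conventions.
\begin{itemize}
\item The parameter $\delta$ is below a threshold that depends only on the fixed constants. The symbol $\delta'$ denotes a function of $\delta$ and these constants that tends to zero with $\delta$. It may change from line to line.
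\item The integer $L$ exceeds both $\log(2m)$ and a large constant, where $m$ is the number of edges. An event is \emph{negligible} if it has probability at most $Cm^{C_0}e^{-L}$, with $C_0$ an absolute constant. Its complement holds \emph{with high probability} (w.h.p.). All procedures run in time $e^{O(L)}$ on every input. The thresholds on $\delta$ never depend on $L$.
\item A set is \emph{sparse on an event} if it becomes sparse when replaced by $\emptyset$ off the event. A guarantee for $\delta$-instances then applies on that event, because we may make the instance noiseless elsewhere.
\end{itemize}

Suppose that $H_1,H_2,\ldots$ are vertex-disjoint $K$-Peierls subgraphs in a $\delta$-instance, and that $\sigma^i$ is any optimal labeling of $H_i$. Decompose each cut $D(\sigma^i,x)$ into bonds of $H_i$. We call these the \emph{error bonds}.

\begin{lemma}\label{lem:errors}
\begin{enumerate}
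\item[(a)] Fixed distinct bonds $B_1,\ldots,B_j$ are all error bonds with probability at most $(2\sqrt\delta)^{\sum|B_i|}$. W.h.p.\ no error bond has more than $L$ edges.
\item[(b)] Assign to each bond $B$ a fixed set of size at most $C|B|$, called its footprint. Suppose that each element lies in the footprints of at most $C^k$ bonds of size $k$. Then the union of the footprints of the error bonds is $\delta'$-sparse. In particular $\bigcup_iD(\sigma^i,x)$ is $\delta'$-sparse.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. We will often contract each $H_i$ to a vertex. Call the ends in $H_i$ of the edges leaving $H_i$ its \emph{terminals}, counted with multiplicity. Each bond $B$ of $H_i$ has a \emph{light side} $S_B$ containing at most half of the terminals, with ties broken in a fixed way. If $H_i$ has a terminal, averaging over the terminals on the other side shows that
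\begin{equation}\label{eq:light}
\#\{B:|B|=k,\ u\in S_B\}\le2K^k\qquad\text{for each vertex }u\text{ of }H_i.
\end{equation}
There is a sign $z_i$ such that $\sigma^i$ is obtained from $z_ix$ by flipping the light side of each error bond in turn. An edge $e=uv$ from $H_i$ to $H_j$ receives the \emph{quotient observation} $\hat y_e=y_e\sigma^i_u\sigma^j_v$. Then
\begin{equation}\label{eq:quotient}
\hat y_e=z_iz_j\quad\text{unless $e\in F$ or $e$ has an end in the light side of an error bond.}
\end{equation}

\subsection{Transferring an optimum}

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(a)] Let $H$ and $H'$ be $K$-Peierls graphs on the same vertices, carrying $\delta$-instances with the same $x$. From an optimal labeling of $H$ one can w.h.p.\ compute an optimal labeling of $H'$.
\item[(b)] Let $H$ be a $K$-Peierls graph carrying a $\delta$-instance. From any labeling $\sigma$ with $D(\sigma,x)$ $\delta$-sparse, one can w.h.p.\ compute an optimal labeling.
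\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. The idea is that inserting or deleting one edge changes the optimum across a single small bond, and that small bonds can be listed.

\subsection{An SDP-based decoder for weak expanders}

A graph with $m$ edges is \emph{$(c,\gamma)$-expanding}, where $c\le1$, if $|\partial S|\ge c\,\vol(S)^{1-\gamma}$ whenever $\vol(S)\le m$. Its spectral gap may be polynomially small. Contracting vertex sets preserves the property.

\begin{lemma}\label{lem:expanding}
\begin{enumerate}
\item[(a)] A $(c,1/4)$-expanding graph is $K(c)$-Peierls.
\item[(b)] For $c'>0$ and $\gamma>2\gamma'>0$ there is $c>0$ with the following property. In polynomial time one can either certify that a graph is $(c,\gamma)$-expanding, or find $S$ with $\vol(S)\le m$ and $|\partial S|<c'\,\vol(S)^{1-\gamma'}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:walk} proves this lemma. The next theorem is proved in Section~\ref{sec:sdp}.

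\begin{theorem}\label{thm:expander}
Let $Q$ be $(c,1/100)$-expanding, and let $(x,y)$ be a $\delta$-instance on $Q$ outside a negligible event. From $e^{O(L)}$ independent samples of $(x,y)$ one can construct, in time $e^{O(L)}$, a decoder that runs in time $e^{O(L)}$. On a fresh sample, it returns an optimal labeling w.h.p.
\end{theorem}

In the proof of Theorem~\ref{thm:main} these samples are produced by simulation. They are not additional data.

\section{Analysis of merging}

We deduce Theorem~\ref{thm:main} from the two components. By Lemma~\ref{lem:bonds}, $G$ is $K$-Peierls. Put $r=300/299$ and $\alpha=2^{1/300}-1$. Give a partition into clusters the potential
\[
\Phi=\sum_{\text{clusters }A}|\partial A|^r.
\]
Cut a vertex set into two pieces. Let $k$ edges join the pieces, and let $b_1\le b_2$ edges join them to the outside. Call the cut \emph{loose} if $k\le\alpha b_1$. For a loose cut,
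\begin{equation}\label{eq:loose}
(b_1+k)^r+(b_2+k)^r\le(b_1+b_2)^r.
\end{equation}
Indeed, the right side minus the left is nondecreasing in $b_2$, and at $b_2=b_1$ the inequality follows from $2(1+\alpha)^r=2^r$.

\begin{lemma}\label{lem:split}
There is $K_2=K_2(K)$ with the following property. A connected cluster can be split, without increasing $\Phi$, into connected clusters $A$ such that w.h.p.\ each $G[A]$ is $K_2$-Peierls and has no loose bond of size at most $L$.
\end{lemma}

\begin{lemma}\label{lem:choose}
Given at least two clusters, one can find in polynomial time a family $\cU$ of them whose merger lowers $\Phi$ by at least $1$, and whose quotient graph $Q_\cU$ is $(c,1/100)$-expanding. Here $Q_\cU$ is obtained from $G[\bigcup\cU]$ by contracting each cluster, and $c$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=C\log(2m)$, with $C$ large in terms of $\varepsilon,\theta,a$. Initially $\Phi\le4m^2$, so Algorithm~\ref{alg:main} has at most $4m^2$ rounds. Its partitions do not depend on $y$. We condition on them and on the conclusions of Lemma~\ref{lem:split}.

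Consider one round, on the event that all current cluster labelings are optimal. To a bond $B$ of a cluster with $|B|\le L$, assign as footprint the boundary edges of the cluster that have an end in $S_B$. Give larger bonds empty footprints. A footprint has size at most $|B|/\alpha$, since $B$ is not loose. By \eqref{eq:light}, \eqref{eq:quotient} and Lemma~\ref{lem:errors} with $\delta=p$, the pair $(z,\hat y)$ is a $\delta'$-instance on $Q_\cU$ outside a negligible event.

Theorem~\ref{thm:expander} gives an optimal labeling $\zeta$ of $Q_\cU$. By Lemmas~\ref{lem:expanding}(a) and~\ref{lem:errors}, $D(\zeta,z)$ is $\delta'$-sparse. Let $\sigma=\zeta_i\sigma^i$ on the $i$th cluster. Every edge of $D(\sigma,x)$ lies in an error bond, in the footprint of an error bond, or in $D(\zeta,z)$. Hence $D(\sigma,x)$ is $\delta'$-sparse. Lemma~\ref{lem:transfer}(b) now gives an optimal labeling of each new cluster.

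This argument used only the optimality of the old labelings and the sparsity of the original noise. One choice of $p_0$ therefore serves for all rounds, and a union bound over the rounds gives the claimed probability.

It remains to supply the samples for Theorem~\ref{thm:expander}. Suppose first that $p$ is known. Replace $y_{uv}$ by $\xi_u\xi_vy_{uv}$ for independent uniform signs $\xi_v$, and undo this at the end. The hidden labeling is then uniform, so we can simulate $(x,y)$. Running the decoders already constructed for the earlier rounds turns a simulated $(x,y)$ into a sample of $(z,\hat y)$. Those decoders run no further simulations, so the total time is $e^{O(L)}$.

If $p$ is unknown, run the algorithm for every multiple of $e^{-L}$ in $[0,p_0]$, and return the output with the fewest violations. For one of these values, the simulated law is within $me^{-L}$ of the true law in total variation.
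\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

Let $B$ be a bond of $G[A]$ of size $k$ that separates $u$ from $v$ and is not loose. Its light side satisfies $|\partial_GS_B|\le(1+1/\alpha)k$. Let $S'$ be the component of $G-S_B$ that contains $A\setminus S_B$. Then $\partial_GS'$ is a bond of $G$, is contained in $\partial_GS_B$, and separates $u$ from $v$. Its edges inside $A$ are exactly $B$. So there are at most $K_1^k$ such bonds $B$, for some $K_1=K_1(K)\ge1$.

Put $\varepsilon_1=1/(5K_1)$. For each pair in $A$, run the deletion experiment on $G[A]$ with parameter $\varepsilon_1$, repeating it $e^{CL}$ times. If some exposed bond is loose, split $A$ along it and treat both sides in the same way. By \eqref{eq:loose}, $\Phi$ does not increase.

For a given pair, some separating bond that is not loose is wholly deleted with probability at most $\sum_{k\ge1}5^{-k}=1/4$. Thus if $G[A]$ is not $(\varepsilon_1,1/2)$-robust, some pair exposes a loose bond with probability at least $1/4$ in each trial, and $A$ is split w.h.p. If $G[A]$ is robust, Lemma~\ref{lem:bonds}(b) shows that it is $K_2$-Peierls and that w.h.p.\ every bond of size at most $L$ is exposed in some trial. \qed

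\subsection{Proof of Lemma~\ref{lem:choose}}

Call a nonempty family $\cU$ \emph{profitable} if $|\partial\bigcup\cU|^r\le\frac12\sum_{A\in\cU}|\partial A|^r$. The family of all clusters is profitable and no single cluster is. Merging a profitable family therefore lowers $\Phi$ by at least $1$.

Suppose that a profitable family is divided into two families, neither of which is profitable. Then \eqref{eq:loose} fails for this cut, so $k>\alpha b_1$. The family $\cU_1$ that has $b_1$ outside edges satisfies
\begin{equation}\label{eq:profit}
(1+1/\alpha)k\ge b_1+k>\Big(\frac12\sum_{A\in\cU_1}|\partial A|^r\Big)^{1/r}\ge\big(\vol_{Q_\cU}(\cU_1)/2\big)^{1-1/300}.
\end{equation}

Start with all clusters. If $Q_\cU$ is disconnected, take a cut with $k=0$. Otherwise apply Lemma~\ref{lem:expanding}(b) with $\gamma=1/100$, $\gamma'=1/300$ and $c'=\alpha/(2+2\alpha)$. Either $Q_\cU$ is certified, or we obtain a cut for which \eqref{eq:profit} fails. One side of such a cut is profitable, and we continue with that side. \qed

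\section{Analysis of the SDP-based decoder}\label{sec:sdp}

Let $Q$ be $(c,\gamma)$-expanding with $\gamma\in\{1/100,1/20\}$, and set
\[
\beta=1-\gamma,\quad s=L^{60},\quad\mu_0=\frac1{320},\quad\vartheta=\frac{\mu_0}{64},\quad\lambda=\frac\vartheta8,\quad\kappa=\frac{\lambda(2-2^\beta)}2.
\]
We assume that $Q$ has $m\ge s$ edges. Smaller graphs are treated in Section~\ref{sec:proofthm}.

\subsection{Contracting small dense sets}

We consider partitions of $Q$ into connected \emph{parts} $P_i$, each of which is a single vertex or has volume at most $s$. By expansion,
\begin{equation}\label{eq:volume}
\vol(S)\le(|\partial S|/c)^2\qquad\text{for every subset $S$ of a part.}
\end{equation}
Let $I$ be the set of edges inside parts and $J$ the set of edges between parts. Write $t(S)$ for the number of ends of $J$-edges in $S$, and $e_J(S)$ for the number of $J$-edges inside $S$. Let $R$ be the quotient graph. Its edge set is $J$ and its degrees are $d_i=t(P_i)$. Define
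\[
\Psi=|J|-\lambda\sum_id_i^\beta\in[0,m].
\]
Two kinds of move lower $\Psi$.

\emph{Splitting.} Suppose that a cut of a part has $k$ edges, with $t_1\le t_2$ terminals on its sides. Call it \emph{weak} if $k<\kappa t_1^\beta$. We have $t_1^\beta+t_2^\beta-(t_1+t_2)^\beta\ge(2-2^\beta)t_1^\beta$. So splitting along a weak cut changes $\Psi$ by at most $k-2\kappa t_1^\beta\le-\kappa$.

\emph{Carving.} Call a vertex set $S$ \emph{dense} if $\vol(S)\le s$ and
\begin{equation}\label{eq:dense}
e_J(S)>2\,|I\cap\partial S|+2\lambda\sum_it(S\cap P_i)^\beta.
\end{equation}
Remove $S$ from the old parts and make it a new part. Then $|J|$ changes by $|I\cap\partial S|-e_J(S)$. By subadditivity, $\sum_id_i^\beta$ drops by at most $\sum_it(S\cap P_i)^\beta$. So $\Psi$ drops by at least $e_J(S)/2\ge1/2$.

After each move we split parts into their connected components, which does not increase $\Psi$. Any sequence of moves therefore has length $O(m)$.

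For a scalar or vector function $f$ on $R$, put $\nabla f_e=f_i-f_j$ for $e=ij$, and $\cE(f)=\sum_{e\in J}|\nabla f_e|^2$. Call $f$ \emph{low} if it is spanned by eigenfunctions of the random-walk Laplacian of $R$ with eigenvalues at most $\mu_0$.

\begin{lemma}\label{lem:settle}
From any such partition, a sequence of moves found in time $e^{O(L)}$ w.h.p.\ reaches a \emph{settled} partition, meaning one with the following properties.
\begin{enumerate}
\item[(P1)] Each $Q[P_i]$ is $(c_1,5\gamma)$-expanding, where $c_1=c_1(c)$. In particular it is $K$-Peierls for some $K=K(c)$.
\item[(P2)] No bond of a part with at most $L$ edges is weak.
\item[(P3)] Every low $g$ satisfies $|\nabla g_e|^2\le\tau\cE(g)$ for all $e\in J$, where $\tau=CL^{-9}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a cut of a part has $k$ edges and is not weak. Its side $S$ with fewer terminals satisfies $c\,\vol(S)^\beta\le k+(k/\kappa)^{1/\beta}$. Since $\beta^2\ge1-2\gamma$, this gives $k\ge c'\vol(S)^{1-2\gamma}$ for some $c'=c'(c)$. Volumes in $Q$ are at least those in $Q[P_i]$. Hence Lemma~\ref{lem:expanding}(b), with exponents $5\gamma$ and $2\gamma$, either certifies (P1) or finds a weak cut.

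Given (P1), Lemma~\ref{lem:bonds} lets us list the bonds of size at most $L$. This certifies (P2) or finds a weak cut.

For (P3), let $v=c\sqrt s=cL^{30}$. Examine the level sets of $R$ that appear in Lemma~\ref{lem:walk}(b) for $\phi=1/2$. Suppose that one of them has volume $d\le v$ in $R$ and conductance below $1/2$. The union $S$ of its parts has $\vol(S)\le s$ by \eqref{eq:volume}, and $e_J(S)>d/4\ge2\lambda d$. So $S$ is dense. If there is no such level set, then $N_i(\mu_0)\le4v^{-0.9}\le CL^{-27}$ for every $i$, and Lemma~\ref{lem:walk}(c) gives (P3).
\end{proof}

\subsection{The decoder}

Let $\mathcal X$ be the set of positive semidefinite matrices $X$, indexed by the parts, that have unit diagonal and satisfy the triangle inequalities
\begin{equation}\label{eq:triangle}
1+aX_{ij}+bX_{jk}+abX_{ik}\ge0\qquad\text{for all }i,j,k\text{ and }a,b\in\{\pm1\}.
\end{equation}
These say that each $3\times3$ principal submatrix is the second moment matrix of three $\pm1$ random variables. Consequently $\mathcal X$ is closed under entrywise products, under conjugation by diagonal sign matrices, and under $X\mapsto(X_{\pi(i)\pi(j)})_{i,j}$ for any map $\pi$ on the parts. Fix a terminal $v_i$ in each part.

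\begin{algorithm}[t]
\caption{Decoding from optimal labelings $\sigma^i$ of the parts}\label{alg:sdp}
\begin{enumerate}
\item Find $X\in\mathcal X$ maximizing $\sum_{e=ij\in J}\hat y_eX_{ij}$, up to additive error $1/(8m)$.
\item For each part $j$, let $\sigma=\mathrm{sign}(X_{ij})\,\sigma^i$ on $P_i$, and do the following.
\begin{enumerate}
\item Add a vertex $o$ with $\sigma_o=1$. Let $H$ consist of the edges in $I$ and one edge $ov_i$ for each $i$. Give $ov_i$ the observation $\sigma_{v_i}$.
\item Let $H'$ be $Q$ together with the edge $ov_1$. Transfer $\sigma$ from $H$ to $H'$ by Lemma~\ref{lem:transfer}(a).
\end{enumerate}
\item Return the resulting labeling of $Q$ with the fewest violations.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:key}
Fix a settled partition, a $\delta$-instance on $Q$, and optimal labelings $\sigma^i$ of the parts. There is a polynomial-time \emph{inspection} which, given $x$, $y$ and the $\sigma^i$, either returns a dense set or passes. The event that it passes and Algorithm~\ref{alg:sdp} fails to return an optimal labeling is negligible.
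\end{lemma}

The inspection needs $x$, so it will be run only on simulated data. Lemma~\ref{lem:key} follows from one probabilistic and one deterministic statement.

\begin{lemma}\label{lem:defects}
In the setting of Lemma~\ref{lem:key}, there is an inspection with the following property. When it passes, outside a negligible event, there are a nonempty set $W$ of \emph{good} parts, a set of \emph{suspicious} edges in $J$, and weights $w_e\ge0$ such that:
\begin{enumerate}
\item[(D1)] An edge $e=ij$ that is not suspicious has $i,j\in W$ and $\hat y_e=z_iz_j$.
\item[(D2)] Each $i\in W$ meets at most $2\vartheta d_i$ suspicious edges.
\item[(D3)] Suspicious edges have $w_e\ge1$. If $\nu$ edges meet a component of $R-W$, each of them has $w_e\ge\nu^2$. Every low $g$ satisfies $\sum_ew_e|\nabla g_e|^2\le\cE(g)/8$.
\item[(D4)] The set of $i$ with $i\notin W$ or $\sigma^i_{v_i}\ne z_ix_{v_i}$ is $\delta'$-sparse on this event.
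\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:exact}
Under (D1)--(D3), $\mathrm{sign}(X_{ij})=z_iz_j$ for all $i,j\in W$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Consider step 2 for the first $j\in W$, and extend $x$ by $x_o=z_j$. By Lemma~\ref{lem:exact} and (D4), the edges $ov_i$ violated by $x$ form a $\delta'$-sparse set. So $H$ and $H'$ carry $\delta'$-instances.

Each part is $(\varepsilon_2,1/2)$-robust for a constant $\varepsilon_2<1/2$, so $H$ is $(\varepsilon_2,1/16)$-robust. Similarly $H'$ is robust because $Q$ is. Both graphs are therefore Peierls, and neither depends on $j$. The labeling $\sigma$ is optimal on $H$, because it is optimal on each part and violates no edge at $o$. Lemma~\ref{lem:transfer}(a) gives an optimal labeling of $H'$. Its restriction to $Q$ is optimal, since $o$ is a leaf of $H'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expander}}\label{sec:proofthm}

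\paragraph{Small graphs, with constant probability.}
Let $H$ be a $(c,1/20)$-expanding graph with at most $L^{60}$ edges. We use the results above with $L_1=\lceil C\log L\rceil$ in place of $L$. Then $s_1=L_1^{60}\le\sqrt L$. If $H$ has fewer than $s_1$ edges, we solve it by exhaustive search.

Otherwise, there are at most $e^L$ vertex sets of volume at most $s_1$. Exhaustive search for moves thus produces a settled partition that has no dense set, and exhaustive search solves its parts. The inspection always passes. By Lemma~\ref{lem:key}, there is a constant $\delta_0$ such that Algorithm~\ref{alg:sdp} succeeds with probability at least $1/2$ on \emph{every} $\delta_0$-instance on $H$.

\paragraph{Small graphs, with high probability.}
Let $\eta=\delta_0/2$ and $\delta\le\delta_0/6$. Let $Z$ contain each edge independently with probability $\eta$. Let $\pi(y)$ be the probability that the preceding algorithm finds an optimum for the observations $y$ flipped on $Z$. We claim that the event $\mathcal B=\{\pi(y)<\eta^L/2\}$ has probability at most $e^{-L}$.

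Suppose not. Take an inclusion-maximal set $T$ with $\PP(T\subseteq F\mid\mathcal B)\ge(e\delta)^{|T|}$. This probability is at most $e^L\delta^{|T|}$, so $|T|\le L$. By maximality, $F\setminus T$ is $e\delta$-sparse conditionally on $\mathcal B$ and $T\subseteq F$. Condition also on $T\subseteq Z$. The new noise $F\triangle Z$ is then contained in $(F\setminus T)\cup(Z\setminus T)$. This is a union of independent sets, so it is $(e\delta+\eta)$-sparse, and $e\delta+\eta\le\delta_0$. Hence
\[
\EE[\pi(y)\mid\mathcal B,\ T\subseteq F]\ge\eta^{|T|}/2\ge\eta^L/2,
\]
which contradicts the definition of $\mathcal B$.

Now make $\lceil2L\eta^{-L}\rceil$ independent trials. W.h.p.\ one of them finds an optimum for its perturbed observations. In each trial, on the event that this happens, the output $\sigma$ has $D(\sigma,x)$ sparse by Lemma~\ref{lem:errors}, with a parameter that tends to zero with $\delta_0$. We take $\delta_0$ small enough for Lemma~\ref{lem:transfer}(b). Apply that lemma to every output, with $L$ replaced by a multiple large enough for a union bound over the trials. The best resulting labeling is w.h.p.\ optimal for $y$.

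\paragraph{General graphs.}
If $Q$ has fewer than $L^{60}$ edges we are done. Otherwise, start from single vertices and compute a settled partition with $\gamma=1/100$. Its parts are $(c_1,1/20)$-expanding and have at most $L^{60}$ edges, so we can solve them w.h.p.

Draw $e^{2L}$ samples, solve their parts, and inspect each sample. If a dense set is returned, carve it, settle the partition again, and repeat with new samples. This stops after $O(m)$ moves. W.h.p.\ the inspection for the final partition returns a dense set with probability at most $e^{-L}$. By Lemma~\ref{lem:key}, solving the parts and running Algorithm~\ref{alg:sdp} is the required decoder. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}

Conjugating by $z$, we may assume that all $z_i=1$. Write $X_{ij}=\langle\xi_i,\xi_j\rangle$ with unit vectors $\xi_i$. For a component $\Gamma$ of $R-W$ and $e\in\partial\Gamma$, let $i(e)\in W$ be the good end of $e$. Choose $o_\Gamma\in W$ to minimize $\sum_{e\in\partial\Gamma}|\xi_{i(e)}-\xi_{o_\Gamma}|^2$. Define $f_i=\xi_i$ on $W$ and $f_i=\xi_{o_\Gamma}$ on $\Gamma$. Let $\Sigma$ be the sum of $|\nabla f_e|^2$ over the suspicious edges.

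\paragraph{A competing solution.}
Let $\pi_\Gamma$ fix $\Gamma$ and send all other parts to $o_\Gamma$. The matrix
\[
X'_{ij}=\prod_\Gamma X_{\pi_\Gamma(i)\pi_\Gamma(j)}
\]
belongs to $\mathcal X$. It equals $1$ on $W\times W$ and agrees with $X$ on each $\Gamma\times\Gamma$. For $j\in\Gamma$ and $i\in W$, \eqref{eq:triangle} gives
\[
|X'_{ij}-X_{ij}|=|X_{o_\Gamma j}-X_{ij}|\le1-X_{io_\Gamma}=\tfrac12|f_i-f_j|^2.
\]
Thus passing from $X$ to $X'$ gains $\frac12|\nabla f_e|^2$ on each edge that is not suspicious, by (D1). It loses at most $\frac12|\nabla f_e|^2$ on each suspicious edge. Near-optimality of $X$ yields
\begin{equation}\label{eq:compare}
\tfrac12\cE(f)-\Sigma\le1/(8m).
\end{equation}

\paragraph{Bounding the loss.}
Write $f=g+h$, where $g$ is the projection of $f$ onto the low functions. Then $\cE(f)=\cE(g)+\cE(h)$ and $\cE(h)\ge\mu_0\sum_id_i|h_i|^2$. A suspicious edge $e=ij$ inside $W$ contributes at most $2|\nabla g_e|^2+4|h_i|^2+4|h_j|^2$ to $\Sigma$.

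Suppose that $\nu$ edges meet $\Gamma$. Any two neighbors of $\Gamma$ are joined by a path of such edges. By the choice of $o_\Gamma$ and the Cauchy--Schwarz inequality,
\[
\sum_{e\in\partial\Gamma}|\nabla f_e|^2\le\frac1{|\partial\Gamma|}\sum_{e,e'\in\partial\Gamma}|f_{i(e)}-f_{i(e')}|^2\le2\nu^2\sum_{e\text{ meets }\Gamma}|\nabla g_e|^2+8\sum_{e\in\partial\Gamma}|h_{i(e)}|^2.
\]
Edges inside $\Gamma$ contribute nothing. Summing, and using (D2) and (D3),
\[
\Sigma\le2\sum_ew_e|\nabla g_e|^2+16\vartheta\sum_id_i|h_i|^2\le\tfrac14\cE(g)+\tfrac14\cE(h).
\]
By \eqref{eq:compare}, $\cE(f)\le1/(2m)$. Since $R$ is connected, $|\xi_i-\xi_j|^2\le m\cE(f)\le1/2$ for $i,j\in W$. Hence $X_{ij}\ge3/4$. \qed

\subsection{Proof of Lemma~\ref{lem:defects}}

\paragraph{Step 1: items.}
We describe the defects by four kinds of \emph{item}. Each has a size, a body of vertices, and a footprint of $J$-edges.
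\begin{center}
\begin{tabular}{llll}
\hline
Item&Size&Body&Active when\\
\hline
edge $e\in J$&$1$&$\emptyset$&$e\in F$\\
bond $B$ of a part, $|B|\le L$&$|B|$&$S_B$&$B$ is an error bond\\
broken part $i$&$\lceil d_i^\beta\rceil$&$P_i$&$\sum_{\text{active }B\text{ in }P_i}t(S_B)>\vartheta d_i$\\
infected part $i$&$d_i$&$P_i$&see Step 2\\
\hline
\end{tabular}
\end{center}
The footprint of an edge item is that edge. Any other footprint consists of the $J$-edges with an end in the body. By (P2) and \eqref{eq:light}:
\begin{itemize}
\item[(F1)] An item of size $k$ has a footprint of size at most $(k/\kappa)^{1/\beta}$.
\item[(F2)] An edge lies in the footprints of at most $C^k$ items of size $k$.
\end{itemize}

Write $\|\cA\|$ for the total size of a set $\cA$ of items. We claim that if $\cA$ is fixed and contains no infected item, then
\begin{equation}\label{eq:primary}
\PP(\text{all items of }\cA\text{ are active})\le(\delta')^{\|\cA\|}.
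\end{equation}
One kind of item accounts for a third of $\|\cA\|$, so it suffices to treat each kind separately. For edges this is sparsity, and for bonds it is Lemma~\ref{lem:errors}(a).

For broken parts fix $b>0$. For a bond item $B$ in $P_i$ put $u_B=b\,d_i^{\beta-1}t(S_B)$. Since $t(S_B)\le d_i$, we have $u_B\le b\,t(S_B)^\beta\le b|B|/\kappa$. If $\delta$ is small in terms of $b$, then \eqref{eq:light} gives
\[
\sum_{B\text{ in }P_i}(e^{u_B}-1)(2\sqrt\delta)^{|B|}\le b\,d_i^\beta\sum_{k\ge1}2\big(2K\sqrt\delta\,e^{b/\kappa}\big)^k\le b\vartheta d_i^\beta/2.
\]
Expand the product of $1+(e^{u_B}-1)\mathbf1\{B\text{ active}\}$ over the bond items of the given parts, and apply Lemma~\ref{lem:errors}(a). The expectation of the product is at most $\exp(b\vartheta\sum_id_i^\beta/2)$. If all these parts are broken, the product exceeds $\exp(b\vartheta\sum_id_i^\beta)$. By Markov's inequality this has probability at most $\exp(-b\vartheta\sum_id_i^\beta/2)$. We may let $b\to\infty$ as $\delta\to0$, which proves \eqref{eq:primary}.

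\paragraph{Step 2: infection and inspection.}
Join each active item to the edges of its footprint. A \emph{spot} is a component of this bipartite graph, and its \emph{volume} is the number of $J$-edges in it. Put $\ell=L^2$ and $\Delta=L^8$.

An edge at part $i$ is \emph{hit} if it is an active edge item, or if its end outside $P_i$ lies in the body of an active item. Repeatedly choose a part $i$ with $d_i\le\Delta$ that is neither broken nor infected and has more than $\vartheta d_i$ hit edges. Activate its infected item. For each hit edge, record one responsible item as a \emph{parent} of the new item. Stop when no such part exists, or as soon as some spot has volume above $\ell$. If any infection took place, all spots end with volume at most $\Delta\ell$.

A set of active items is \emph{closed} if it contains the parents of its members. Let $k_1$ be the total size of its infected items and $k_0$ the total size of the others. Call it \emph{cheap} if $k_1\le C_1k_0$, where $C_1=(12+8\lambda/\kappa)/\vartheta$.

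Suppose that a closed set within one spot is not cheap. We show that the union $S$ of its bodies is dense. Each edge recorded by one of its members is an edge item of the set or lies inside $S$. An edge is recorded at most twice, so $e_J(S)\ge\vartheta k_1/2-k_0$. On the other hand,
\[
|I\cap\partial S|\le k_0\qquad\text{and}\qquad\sum_it(S\cap P_i)^\beta\le k_1+k_0/\kappa,
\]
the latter by subadditivity and (F1). Since $\lambda=\vartheta/8$ and $k_1>C_1k_0$, inequality \eqref{eq:dense} follows. Moreover $k_0\le k_1\le2\Delta\ell$. By (F1) and \eqref{eq:volume}, an item of size $k$ has a body of volume at most $Ck^4$. Hence $\vol(S)\le CL^{40}\le s$.

The inspection maximizes $k_1-C_1k_0$ over the closed sets of each spot. This is a maximum-weight closure problem, solvable by a minimum cut~\cite{Pic76}. If some maximum is positive, the inspection returns the corresponding dense set. Otherwise it passes, and we call this event $\cG$. An item and its parents lie in the same spot, so on $\cG$ every closed set is cheap.

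We can now extend \eqref{eq:primary} to all fixed sets of items:
\begin{equation}\label{eq:all}
\PP(\cG,\ \text{all items of }\cA\text{ are active})\le(\delta')^{\|\cA\|}.
\end{equation}
Close $\cA$ under taking parents, and suppose that the result has total size $k$. It can be revealed by scanning the at most $k$ edges of its infected items. We specify which of these edges lead to a new item, the sizes of the new items, and their identities. By (F2) there are at most $C^k$ outcomes. By cheapness and \eqref{eq:primary}, each has probability at most $(\delta')^{k/(1+C_1)}$. Summing over $k\ge\|\cA\|$ proves \eqref{eq:all}.

\paragraph{Step 3: spots are small.}
Take a spot of volume $\nu$, and a spanning tree of it rooted at a $J$-edge $e$. At each item with $j$ children, keep only the $\lceil\sqrt j\rceil$ children whose subtrees contain the most $J$-edges. At least $\sqrt\nu$ of the $J$-edges survive. This follows by induction on the tree. At a $J$-edge use subadditivity of the square root. At an item use the inequality
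\[
\Big(\sum_{i\le b}\sqrt{\nu_i}\Big)^2\ge\sum_{i\le b}(2i-1)\nu_i\ge\sum_{i\le b^2}\nu_i\qquad(\nu_1\ge\nu_2\ge\cdots\ge0).
\]

By (F1) and $\beta\ge19/20$, an item of size $k$ keeps at most $Ck$ children, and these can be chosen from its footprint in at most $C^k$ ways. So the surviving items have total size $k\ge\max\{1,\sqrt\nu/C\}$. Revealing the pruned tree from $e$ and using (F2) shows that there are at most $C^k$ possibilities for them. Distinct spots have no item in common. Thus \eqref{eq:all} gives, for fixed edges $e_1,\ldots,e_j$,
\begin{equation}\label{eq:spots}
\PP(\cG,\ e_1,\ldots,e_j\text{ lie in distinct spots of volumes }\nu_1,\ldots,\nu_j)\le\prod_i(\delta')^{\sqrt{\nu_i}}.
\end{equation}
Let $\cG'\subseteq\cG$ be the event that, in addition, all spots have volume at most $\ell$. Then $\cG\setminus\cG'$ is negligible. On $\cG'$ the infection ran to completion.

Call an edge suspicious if it lies in a spot. Let $w_e$ be the squared volume of that spot, and put $w_e=0$ for other edges. For a fixed $T\subseteq J$, the sum $w(T)=\sum_{e\in T}w_e$ is at most the sum of $\nu^3$ over the spots meeting $T$. On $\cG'$, therefore, $e^{w(T)/\ell^3}$ is at most the product of $1+2\nu^3/\ell^3$ over those spots. Expanding and using \eqref{eq:spots},
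\[
\EE\big[\mathbf1_{\cG'}e^{w(T)/\ell^3}\big]\le\Big(1+\frac2{\ell^3}\sum_{\nu\ge1}\nu^3(\delta')^{\sqrt\nu}\Big)^{|T|}.
\]
Markov's inequality gives, for all $u>0$,
\begin{equation}\label{eq:tail}
\PP\big(\cG',\ w(T)>\delta'|T|+L^6u\big)\le e^{-u}.
\end{equation}

\paragraph{Step 4: the good parts.}
Let $W$ be the set of parts that are neither broken nor infected. It is nonempty. Otherwise $J$ would lie in a single spot, and \eqref{eq:volume} would give $2m\le(2\ell/c)^2<s$.

W.h.p.\ no error bond has more than $L$ edges, and then \eqref{eq:quotient} gives (D1). A good part with $d_i\le\Delta$ has at most $\vartheta d_i$ hit edges, and at most $\vartheta d_i$ edges in the footprints of its own active bonds. If $d_i>\Delta$, then \eqref{eq:tail} with $u=L$ shows that it has at most $\delta'd_i+L^7\le\vartheta d_i$ suspicious edges, outside a negligible event. This proves (D2).

For each $i$ in the set of (D4), some active item has $v_i$ in its body. Different parts need different items. By (F2) and \eqref{eq:all}, the set is $\sum_{k\ge1}(C\delta')^k$-sparse, which proves (D4).

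The edges meeting a component of $R-W$ all lie in one spot. So only the last assertion of (D3) remains.

\paragraph{Step 5: low functions.}
It suffices to treat scalar $g$. The set $\mathcal K=\{\nabla g:g\text{ low},\ \cE(g)\le1\}$ is the Euclidean unit ball of a subspace of $\mathbb R^J$. By (P3), each coordinate is at most $\sqrt\tau$ in absolute value on $\mathcal K$.

We use the dual Sudakov inequality~\cite[Section 3.3]{LT91}. It states that a Euclidean unit ball has a $\rho$-net in any norm $\|\cdot\|$ of size at most $\exp(C(\EE\|\mathsf g\|/\rho)^2)$, where $\mathsf g$ is a standard Gaussian vector. Thus $\mathcal K$ has a $(\rho/4)$-net in the maximum norm of size at most $\exp(C\tau L/\rho^2)$.

Let $\rho_j=2^{-j}\sqrt\tau$ for $1\le j\le L$. To each net point $b$ at scale $\rho_j$ associate the set $T=\{e:|b_e|\ge3\rho_j/4\}$. Apply \eqref{eq:tail} to all these sets with $u=C\tau L/\rho_j^2$, for a larger constant $C$. The union of the exceptional events is negligible.

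For each $h\in\mathcal K$ and each $j$, one of these sets lies between $\{e:|h_e|\ge\rho_j\}$ and $\{e:|h_e|\ge\rho_j/2\}$. Therefore
\begin{align*}
\sum_ew_eh_e^2&\le\sum_{j=1}^L4\rho_j^2\Big(\delta'\,\#\{e:|h_e|\ge\rho_j/2\}+\frac{C\tau L^7}{\rho_j^2}\Big)+m\ell^2\rho_L^2\\
&\le22\,\delta'+C\tau L^8+m\tau L^44^{-L}.
\end{align*}
Since $\tau=CL^{-9}$ and $m\le e^L$, this is at most $1/8$ when $\delta$ is small and $L$ is large. \qed

\section{Discussion}

For estimating all relative labels at constant noise, statistical feasibility implies computational feasibility at a smaller constant noise level, whatever the graph. Several questions remain.
\begin{itemize}
\item \emph{Average error.} A graph can allow small Hamming error even though its well-connected regions communicate only through vertices that cannot themselves be recovered. Theorem~\ref{thm:main} does not cover such graphs.
\item \emph{The noise level.} How large can $p_0$ be in terms of $\varepsilon$ and $\theta$?
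\item \emph{Dependent noise.} Independence is used only to simulate the instance in the search for dense sets. Exhaustive search, which takes quasi-polynomial time and depends only on the graph, handles every $\delta$-instance. Can this search be done in polynomial time?
\item \emph{A simpler algorithm.} Our running time is far from practical. It would be useful to know whether a single SDP followed by local repair already suffices.
\end{itemize}

\begin{thebibliography}{AMMSS18}
\bibitem[AALO18]{AALO18} V.~L. Alev, N. Anari, L.~C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. \emph{ITCS}, 2018.
\bibitem[AB20]{AB20} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020.
\bibitem[ABBS14]{ABBS14} E. Abbe, A.~S. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. \emph{IEEE Trans. Netw. Sci. Eng.}, 2014.
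\bibitem[AK97]{AK97} N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. \emph{SIAM J. Comput.}, 1997.
\bibitem[ALWZ21]{ALWZ21} R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 2021.
\bibitem[AMMSS18]{AMMSS18} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, and N. Srivastava. Group synchronization on grids. \emph{Math. Stat. Learn.}, 2018.
\bibitem[Bar82]{Bar82} F. Barahona. On the computational complexity of Ising spin glass models. \emph{J. Phys. A}, 1982.
\bibitem[BH19]{BH19} K. Bello and J. Honorio. Exact inference in structured prediction. \emph{NeurIPS}, 2019.
\bibitem[BLM87]{BLM87} J. Bricmont, J.~L. Lebowitz, and C. Maes. Percolation in strongly correlated systems: the massless Gaussian field. \emph{J. Stat. Phys.}, 1987.
\bibitem[CSG16]{CSG16} Y. Chen, C. Suh, and A.~J. Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Inform. Theory}, 2016.
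\bibitem[EST24]{EST24} P. Easo, F. Severo, and V. Tassion. Counting minimal cutsets and $p_c<1$. arXiv preprint, 2024.
\bibitem[FGL18]{FGL18} O. Fawzi, A. Grospellier, and A. Leverrier. Efficient decoding of random errors for quantum expander codes. \emph{STOC}, 2018.
\bibitem[FRS18]{FRS18} D.~J. Foster, D. Reichman, and K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. \emph{AISTATS}, 2018.
\bibitem[GHKM23]{GHKM23} V. Guruswami, J.-T. Hsieh, P.~K. Kothari, and P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. \emph{FOCS}, 2023.
\bibitem[GMT06]{GMT06} S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.}, 2006.
\bibitem[GRSY15]{GRSY15} A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. How hard is inference for structured prediction? \emph{ICML}, 2015. See also arXiv:1409.5834.
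\bibitem[HR16]{HR16} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[MMV15]{MMV15} K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Correlation clustering with noisy partial information. \emph{COLT}, 2015.
\bibitem[Pic76]{Pic76} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.}, 1976.
\bibitem[Pit82]{Pit82} L.~D. Pitt. Positively correlated normal variables are associated. \emph{Ann. Probab.}, 1982.
\bibitem[R\"ac02]{Rac02} H. R\"acke. Minimizing congestion in general networks. \emph{FOCS}, 2002.
\bibitem[RSV04]{RSV04} B. Reed, K. Smith, and A. Vetta. Finding odd cycle transversals. \emph{Oper. Res. Lett.}, 2004.
\bibitem[ST13]{ST13} D.~A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. \emph{SIAM J. Comput.}, 2013.
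\bibitem[ZH26]{ZH26} V. Zheng and J. Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527, 2026.
\end{thebibliography}

\appendix

\section{Auxiliary lemmas}\label{app:walk}

The estimates in this appendix follow the methods of~\cite{GMT06,ST13}. Consider a graph with $m$ edges and degrees $d_u$, and write $\|g\|^2=\sum_ud_ug_u^2$. Let $\mathcal L$ be its random-walk Laplacian, with eigenvalues $\mu_j\in[0,2]$ and orthonormal eigenfunctions $\psi_j$. For a vertex $u$ put
\[
g_t=(\mathrm{Id}-\mathcal L/2)^t(\mathbf1_u/d_u),\qquad N_u(\mu)=\sum_{0<\mu_j\le\mu}\psi_j(u)^2.
\]
A level set of $g$ is a nonempty set of the form $\{g>b\}$.

\begin{lemma}\label{lem:walk}
Let $v\ge1$ and $0<\phi\le1$.
\begin{enumerate}
\item[(a)] Suppose that all level sets of $g_0,\ldots,g_{t-1}$ of volume at most $v$ have conductance at least $\phi$. Then $\|g_t\|^2\le e^{-\phi^2t/4}+2/v$.
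\item[(b)] If this hypothesis holds for $t=\lceil4\phi^{-2}\log v\rceil$, then $N_u(\phi^2/80)\le4v^{-0.9}$.
\item[(c)] In a $(c,1/4)$-expanding graph, every $g$ spanned by eigenfunctions with eigenvalues at most $\mu\le2$ satisfies $(g_u-g_{u'})^2\le C\max_iN_i(\mu)^{1/3}\,\cE(g)$ for all $u,u'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h=(g_i-1/v)_+$. Since $\sum_{u'}d_{u'}g_i(u')=1$, the support of $h$ has volume at most $v$, and $\|h\|^2\ge\|g_i\|^2-2/v$. Cheeger's argument applied to the level sets of $h$ gives $\cE(g_i)\ge\cE(h)\ge\phi^2\|h\|^2/2$. Also $\|g_i\|^2-\|g_{i+1}\|^2\ge\cE(g_i)/2$. Hence
\[
\|g_{i+1}\|^2-2/v\le(1-\phi^2/4)(\|g_i\|^2-2/v).
\]
Iterate, using $\|g_0\|^2\le1$.

(b) For $\mu\le1$ we have $N_u(\mu)\le e^{2\mu t}\|g_t\|^2$. Now apply (a).

(c) We first show that $N_u(\mu')\le C(\mu')^{1.8}$ for all $\mu'>0$. Let $v=(c^2/(80\mu'))^2$. If $1\le v\le m$, use (b) with $\phi=cv^{-1/4}$. If $v<1$, use $N_u\le1$. If $v>m$, then $N_u(\mu')=0$, because Cheeger's inequality puts every nonzero eigenvalue at or above $c^2m^{-1/2}/2$.

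For $\mu'\le\mu$ it follows that $N_u(\mu')\le CN_u(\mu)^{1/3}(\mu')^{1.2}$. Summing over dyadic ranges gives $\sum_{0<\mu_j\le\mu}\psi_j(u)^2/\mu_j\le CN_u(\mu)^{1/3}$. Expand $g$ in eigenfunctions and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expanding}]
(a) Lemma~\ref{lem:walk}(c) with $\mu=2$ bounds all effective resistances by a constant. Apply Lemma~\ref{lem:bonds}(d).

(b) Test all level sets of $g_t$, for every starting vertex and every $t\le m$. Also test the Cheeger sweep cut of a second eigenfunction. We show that one of these sets works if the graph is not $(c,\gamma)$-expanding.

In that case some set $U$ has volume $k\le m$ and conductance $\phi_0<ck^{-\gamma}$. If $16k>m$, the Cheeger cut has volume at most $m$ and conductance at most $2\sqrt{\phi_0}$.

Otherwise let $t=\lfloor1/\phi_0\rfloor$. The lazy walk started from the degree distribution on $U$ leaves $U$ within $t$ steps with probability at most $t\phi_0/2\le1/2$. So $\|g_t\|^2\ge1/(4k)$ for some starting vertex. By Lemma~\ref{lem:walk}(a) with $v=16k$, some level set of volume at most $16k$ has conductance at most $\sqrt{8\phi_0\log(8k)}$.

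In both cases we find $S$ with $\vol(S)\le\min\{m,16k\}$. Since $\gamma>2\gamma'$, its conductance is at most $C\sqrt c\,\vol(S)^{-\gamma'}$, with $C$ depending only on $\gamma$ and $\gamma'$. Choose $c$ small enough.
\end{proof}

\section{Proof of Lemma~\ref{lem:bonds}}\label{app:bonds}

For (a), generate the observations by deleting each edge with probability $2\varepsilon$, reporting the truth on the remaining edges, and reporting uniform signs on the deleted ones. Take $x$ uniform. If $u$ and $v$ are disconnected, then $x_ux_v$ is uniform given the observations and the deletions. So they must stay connected with probability at least $\theta$. Deleting fewer edges only increases this probability. Part (c) is a union bound over bonds.

For (b) and (d) we follow~\cite{EST24}. A random set of \emph{open} edges is \emph{associated} if any two increasing events are nonnegatively correlated.

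\begin{claim}\label{claim:chain}
Let $T$ be a nonempty vertex set and $u$ a vertex in a connected graph. Suppose that the open edges are associated, that each edge is open with probability at least $1/4$, and that each vertex is joined to $T$ by an open path with probability at least $\theta$. Then $u$ is joined to every vertex of $T$ with probability at least $(\theta/8)^{3|T|/\theta}$.
\end{claim}

\begin{proof}
Start with $U=\{u\}$. Suppose that some vertex is joined to $U$ with probability below $\theta/2$. By connectedness, some such vertex $u'$ has a neighbor for which this probability is at least $\theta/2$. By association, $u'$ is joined to $U$ with probability at least $\theta/8$. Add $u'$ to $U$ and repeat.

With probability at least $\theta/2$, an added vertex is joined to $T$ but to no earlier vertex of $U$. At most $|T|$ of these events can occur together. Hence at most $2|T|/\theta$ vertices are added. At the end, each vertex of $T$ is joined to $U$ with probability at least $\theta/2$. Apply association to the events that each added vertex is joined to an earlier one and that each vertex of $T$ is joined to $U$.
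\end{proof}

Let $B$ be a bond with sides $S\ni u$ and $S'\ni v$, and let $T$ be the set of its ends in $S$. Suppose that no edge of $B$ is open and that $u$ is joined to all of $T$ inside $S$. Then $B$ is the exposed bond. These events are disjoint for different $B$. It is therefore enough to show that each has probability at least $K^{-|B|}$, under a law that does not depend on $B$.

\paragraph{Part (b).}
Let the open edges be those not deleted. Each vertex of $S$ is joined to $v$, and hence to $T$ inside $S$, with probability at least $\theta$. By Harris's inequality and Claim~\ref{claim:chain}, the event has probability at least $\varepsilon^{|B|}(\theta/8)^{3|B|/\theta}$.

\paragraph{Part (d).}
Let $\varphi$ be the Gaussian free field, with density proportional to $e^{-\cE(\varphi)/2}$ and with $\varphi_v=-3/2$. Call an edge open if $\varphi\ge0$ at both ends. The variances of $\varphi$ are effective resistances, so they are at most $\Lambda$.

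Let $h=3\cdot\mathbf1_S$, so that $\cE(h)=9|B|$. Consider the event that $|\varphi+3/2-h|\le1/2$ at every end of an edge of $B$. Shifting a symmetric event by $h$ multiplies its probability by at least $e^{-\cE(h)/2}$, by the Cameron--Martin formula and Jensen's inequality. By \v{S}id\'ak's inequality, symmetric slabs are positively correlated under a centered Gaussian law. So this event has probability at least
\[
e^{-9|B|/2}\,\PP\big(|N(0,\Lambda)|\le1/2\big)^{2|B|}.
\]
On this event no edge of $B$ is open, and $\varphi\ge1$ on $T$.

Condition on such values at the ends of $B$. The field on $S$ is then a free field with boundary $T$. Its means are at least $1$, its variances are at most $\Lambda$, and its covariances are nonnegative. So it is associated~\cite{Pit82}, and each edge in $S$ is open with probability at least $1/4$.

We finish with an argument from~\cite{BLM87}. Reveal the vertices of $S$ that are joined to $T$, together with their neighbors. A vertex $u'\in S$ that is not joined to $T$ is either revealed and negative, or lies in an unrevealed region whose boundary values are all negative. In both cases $\mathrm{sign}(\varphi_{u'})$ has conditional mean at most $0$. Hence
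\[
\PP(u'\text{ is joined to }T)\ge\EE\,\mathrm{sign}(\varphi_{u'})\ge\PP\big(|N(0,\Lambda)|<1\big).
\]
Claim~\ref{claim:chain} completes the proof. \qed

\section{Proofs of Lemmas~\ref{lem:errors} and~\ref{lem:transfer}}\label{app:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
On an error bond $B$, the labeling $\sigma^i$ violates exactly the edges outside $F$. Flipping one side of $B$ cannot improve $\sigma^i$, so at least half of $B$ lies in $F$. Error bonds are disjoint, and a fixed set of $k$ edges has at least half of its edges in $F$ with probability at most $2^k\delta^{k/2}$. This gives the first claim of (a). The second follows because there are at most $mK^k$ bonds of size $k$.

For (b), suppose that the footprints of the error bonds cover a fixed set $T$. The error bonds whose footprints meet $T$ then have total size at least $|T|/C$. Summing (a) over all such families bounds the probability by
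\[
\delta^{|T|/(4C)}\prod_B\big(1+(2\delta^{1/4})^{|B|}\big)\le\delta^{|T|/(4C)}\exp\Big(|T|\sum_{k\ge1}(2C\delta^{1/4})^k\Big)\le(\delta')^{|T|},
\]
where the product is over the bonds whose footprints meet $T$. For the last assertion, take each bond as its own footprint. A bond containing the edge $uv$ separates $u$ from $v$, so the counting hypothesis holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
(a) Regard the edge sets of $H$ and $H'$ as disjoint. Insert the edges of $H'$ one at a time, and then delete those of $H$ one at a time. Each intermediate graph contains $H$ or $H'$. So it is $K'$-Peierls for a constant $K'$, and it carries a $\delta'$-instance.

Consider a step that inserts or deletes the edge $e$, and let $\sigma$ be optimal before the step. Using Lemma~\ref{lem:bonds}(b,c), list w.h.p.\ all bonds of size at most $L$ in the larger of the two graphs. Replace $\sigma$ by the best labeling, for the new graph, among $\sigma$ and its flips across the listed bonds.

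To see that this works, let $\sigma'$ be optimal after the step. Decompose $D(\sigma,\sigma')$ into bonds of the larger graph. The changes in cost from flipping these bonds add up. A bond that avoids $e$ changes the old and new costs equally, and this change is nonnegative because $\sigma$ was optimal. So either $\sigma$ is still optimal, or it becomes optimal after flipping the single bond $B$ that contains $e$.

The set $B\setminus\{e\}$ is contained in $D(\sigma,x)\cup D(\sigma',x)$, where each cut is taken in the graph for which that labeling is optimal. This union is $\delta'$-sparse by Lemma~\ref{lem:errors}. Hence
\[
\PP(|B|>L)\le\sum_{k>L}(K')^k(\delta')^{k-1}\le e^{-L}.
\]
A union bound over the steps proves (a).

(b) Make a second copy of the edges of $H$, with observations $\sigma_u\sigma_v$. On this copy $\sigma$ is optimal, and $x$ violates exactly $D(\sigma,x)$. Apply (a) to pass from the copy to $H$.
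\end{proof}

\end{document}
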